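\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\Yo}{\overline Y^o}
\newcommand{\Pm}{\mathbb P_m}
\newcommand{\cM}{\mathcal M}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\xrightarrow{d}}

\title{A short proof of robustness and efficiency for covariate adjustment in cluster-randomized experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Park, Small and Li introduced covariate-adjusted estimators for cluster-randomized experiments in which enrollment may depend on treatment. Their main theorem asserts triple robustness with parametric working models, and asymptotic normality and efficiency with cross-fitted machine learning. We give a short proof in which one identity yields the robustness, the bias bound and the influence function, for cluster-average and individual-average effects at once. The proof needs no Donsker condition, maximal inequality or differentiation of conditional densities. Two assertions of the original theorem are false as printed, and we give counterexamples and corrected statements. First, efficiency holds in the observed-data model behind the original calculation, and in the causal model under full enrollment, but can fail in the causal model under subsampling. Second, the cross-fitted variance estimator for the individual-average effect must be recentered. All other assertions are proved without loss of generality.
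\end{abstract}

\section{Introduction}

A cluster-randomized experiment often enrolls only part of each cluster, and the number enrolled may respond to the assigned treatment. The covariates of the participants are then not independent of treatment, which complicates adjustment. \citet{WPSL}, henceforth WPSL, proposed estimators for this setting based on three nuisance functions. Their Theorem~4 gives the large-sample theory and relies on the influence functions in their Theorem~3. (Numbering and formulas refer to the arXiv version.)

The proof of WPSL has three separate parts. It obtains the influence function by differentiating a fivefold iterated expectation toward a point mass. It treats parametric models with a Z-estimation theorem for Donsker classes. It treats cross-fitting with a maximal inequality and a chain of moment bounds. The argument for Theorem~4 is written out for the cluster-average effect only.

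In this article, we write each summand of the estimator as an inverse probability weighted outcome minus two control variates. Its mean can then be read off under \emph{every} law in the model (Lemma~\ref{lem:key}). At the true law, this identity gives robustness and a product bound on the bias. At nearby laws, it gives the influence function, so no separate derivation is needed. The same representation shows in one line that the summand is Lipschitz in the nuisance functions. A cluster weight covers both estimands. Beyond elementary probability, the only result we invoke is the uniform law of large numbers on a compact set.

The ingredients have precedents. The estimators and the candidate influence function are due to WPSL, whose supplement contains the identity at the true law. Augmentation by mean-zero terms goes back to \citet{RRZ}. Extracting a gradient from an expansion with a small remainder is reviewed by \citet[Section~3.2]{Kennedy}, and perturbing a likelihood factor by factor by \citet[Chapter~4]{Tsiatis}. The conditional second-moment argument for sample splitting appears in \citet{DML} and \citet{KBG}, and stacked estimating equations in \citet[Section~6]{NM}. Later work on cluster trials treats missing data \citep{WLW} and pairwise estimands \citep{CL}. For censored outcomes, \citet{FZL} caution that influence functions based on working independence need not be efficient; Section~\ref{sec:eff} shows a related failure here.

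Section~\ref{sec:def} gives the setting and Section~\ref{sec:main} the results. Section~\ref{sec:ex} shows that both corrections are necessary, and Section~\ref{sec:end} concludes. The regularity conditions and complete proofs are in the Supplementary Material below.

\section{Notation, estimands, and assumptions}\label{sec:def}

We observe $m$ clusters and omit the cluster index $i$ when possible. A cluster has size $N$, cluster covariates $C$, individual covariates $X=(X_1,\dots,X_N)$ and treatment $A\in\{0,1\}$. Under treatment $a$, its outcomes are $Y(a)\in\mathbb R^N$ and its enrollment indicators are $S(a)\in\{0,1\}^N$, with $M(a)=\sum_jS_j(a)\ge1$. Put $(Y,S,M)=(Y(A),S(A),M(A))$. Let $Y^o$ and $X^o$ be the outcomes and covariates of those enrolled, and let $\Yo$ and $\overline Y(a)$ be the averages of the entries of $Y^o$ and $Y(a)$. We write
\[
Z=(N,C),\qquad T=(M,Z),\qquad U=(X^o,T),\qquad O=(Y^o,A,U),
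\]
so that $O$ is the observed record. Its law is $P$, and $\|\cdot\|$ is the $L_2(P)$ norm. The assumptions are those of WPSL.

\begin{assumption}[Super-population]\label{a1}
The cluster vectors $W=\{Y(1),Y(0),S(1),S(0),X,Z\}$ are independent and identically distributed, with finite second moments and bounded $N$.
\end{assumption}

\begin{assumption}[Cluster randomization]\label{a2}
The treatments are independent Bernoulli$(\pi)$ variables, independent of the cluster vectors, with $\pi\in(0,1)$ known.
\end{assumption}

\begin{assumption}[Cluster-dependent sampling]\label{a3}
For each $a$, $M(a)$ is a function of $Z$ and of a noise variable independent of $\{Z,X,Y(a)\}$. Given $\{Y(a),M(a),X,Z\}$, the vector $S(a)$ is uniform over the binary vectors with $M(a)$ ones.
\end{assumption}

Take $w=1$ for the cluster-average effect and $w=N$ for the individual-average effect. The estimand is
\[
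\Delta=f(\mu),\qquad \mu=(\mu_1,\mu_0)^\top,\qquad \mu_a=E\{w\overline Y(a)\}/E(w),
\]
where $f$ is continuously differentiable near $\mu$. Put $\dot f=\nabla f(\mu)$, $I_a=I\{A=a\}$, $\pi_1=\pi$ and $\pi_0=1-\pi$.

\section{Efficient covariate adjustment}\label{sec:main}

\subsection{Efficient influence functions}

Let $h$ collect functions $\eta_a(U)$, $\zeta_a(Z)$ and $\kappa_a(T)$ for $a=0,1$, and put $r_a=\eta_a-\zeta_a$. The summand used by WPSL is $D(h)=\{D_1(h),D_0(h)\}^\top$, where $D_a(h)=\pi_a^{-1}\{I_a(\Yo-\eta_a)+\kappa_ar_a\}+\zeta_a$. Equivalently,
\begin{equation}\label{eq:D}
\pi_aD_a(h)=I_a\Yo-(I_a-\pi_a)\zeta_a-(I_a-\kappa_a)r_a .
\end{equation}
The true value $h^*$ consists of
\[
\eta_a^*=E(\Yo\mid A=a,U),\qquad \zeta_a^*=E(\Yo\mid A=a,Z),\qquad \kappa_a^*=E(I_a\mid T).
\]
Lemma~\ref{lem:design} shows that
\begin{equation}\label{eq:center}
E(r_a^*\mid T)=0
\end{equation}
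where $\kappa_a^*>0$. Where $\kappa_a^*=0$, the law $P$ does not determine $\eta_a^*$, and we allow any version satisfying \eqref{eq:center}. This convention is implicit in WPSL, who use \eqref{eq:center} everywhere.

Efficiency is relative to a model. The \emph{causal model} $\cM_0$ consists of the laws of $O$ that arise under Assumptions~\ref{a1}--\ref{a3}. The \emph{observed-data model} $\cM$ consists of the laws $Q$, with $N$ bounded and $\Yo$ integrable, such that
\begin{equation}\label{eq:model}
E_Q(I_a\mid Z)=\pi_a,\qquad E_Q(I_a\mid U)=E_Q(I_a\mid T)=:\kappa_a^Q .
\end{equation}
Equivalently, $A$ is Bernoulli$(\pi)$ and
\begin{equation}\label{eq:factor}
Q=Q^{Z}\,Q^{A}\,Q^{M\mid A,Z}\,Q^{X^o\mid T}\,Q^{Y^o\mid A,U},
\end{equation}
which is the factorization from which WPSL compute their influence function. On $\cM$, define $\mu_a(Q)=E_Q(wI_a\Yo)/\{\pi_aE_Q(w)\}$ and $\Delta(Q)=f\{\mu(Q)\}$. By Lemma~\ref{lem:design}, $\cM_0\subset\cM$, and on $\cM_0$ these functionals are the causal estimands.

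A \emph{path with score $s$} is a family $P_t$ in the model with $dP_t/dP=1+ts+o(t)$ in $L_2(P)$. A \emph{gradient} is a mean-zero $g\in L_2(P)$ such that $\Delta(P_t)=\Delta+tE(gs)+o(t)$ along every path. The gradient of least variance is the efficient influence function, and its variance is the semiparametric efficiency bound \citep[see][Section~25.3]{vdV}. Put
\[
\varphi=\frac{w}{E(w)}\,\dot f^\top\{D(h^*)-\mu\},\qquad \sigma^2=E(\varphi^2).
\]
This is the influence function for $\Delta$ given by Theorem~3 of WPSL and the chain rule.

\begin{theorem}\label{thm:eif}
Suppose that Assumptions~\ref{a1}--\ref{a3} hold and $\eta_1^*,\eta_0^*\in L_2(P)$. Then $\varphi$ is the efficient influence function for $\Delta$ at $P$ in $\cM$. If $M=N$ almost surely, it is also the efficient influence function in $\cM_0$.
\end{theorem}

\subsection{Estimators and their large-sample properties}

Let $\widehat D_i$ be the value of $D$ for cluster $i$ at estimated nuisance functions. The estimators of WPSL are
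\[
\widehat\mu=\sum_iw_i\widehat D_i\Big/\sum_iw_i,\qquad \widehat\Delta=f(\widehat\mu).
\]

With \emph{parametric working models}, the nuisance estimate is $h(\widehat\theta)$, where $\Pm\psi(\widehat\theta)=0$ for an estimating function $\psi$ and $\Pm$ denotes the sample average. Let $\underline\theta$ be the root of $E\psi(\theta)$. With $\beta=(u,\theta)$, the vector $\widehat\beta=(\widehat\mu,\widehat\theta)$ is a root of $\Pm\Psi$, where
\[
\Psi(\beta)=\begin{pmatrix}w[D\{h(\theta)\}-u]\\ \psi(\theta)\end{pmatrix}.
\]
The sandwich variance estimator is $\widehat V^{\rm PM}=m^{-1}\widehat d^\top\widehat J^{-1}\widehat\Omega\widehat J^{-\top}\widehat d$, where $\widehat J=\Pm\partial_\beta\Psi(\widehat\beta)$, $\widehat\Omega=\Pm\Psi(\widehat\beta)\Psi(\widehat\beta)^\top$, and $\widehat d$ is $\nabla f(\widehat\mu)$ padded with zeros.

With \emph{cross-fitting}, the clusters are split, independently of the data, into a fixed number $K\ge2$ of folds $F_k$ whose sizes differ by at most one. Clusters in $F_k$ use an estimate $\widehat h_k$ trained on the other folds. For $c\in\mathbb R^2$, let $e_i(c)=w_i\nabla f(\widehat\mu)^\top(\widehat D_i-c)$, let $\overline e_k(c)$ be its average over $F_k$, and put
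\[
\widehat V(c)=\Big(\sum_iw_i\Big)^{-2}\sum_{k=1}^K\sum_{i\in F_k}\{e_i(c)-\overline e_k(c)\}^2 .
\]
WPSL use $\widehat V(0)$, and we use $\widehat V^{\rm ML}=\widehat V(\widehat\mu)$. The two are identical for every cluster-average effect. They are also identical for the individual-average relative risk, since then $\nabla f(\widehat\mu)^\top\widehat\mu=0$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{a1}--\ref{a3} hold, and let $w=1$ or $w=N$.
\begin{enumerate}
\item[(a)] Use parametric working models satisfying Conditions 1--3 of Section~\ref{sec:reg}. Suppose that, for each $a$, either $\kappa_a(\underline\theta)=\kappa_a^*$ or $E\{\eta_a(\underline\theta)\mid T\}=\zeta_a(\underline\theta)$. Then, for some $\tau^2<\infty$,
\[
m^{1/2}(\widehat\Delta-\Delta)\dto\mathcal N(0,\tau^2),\qquad m\widehat V^{\rm PM}\pto\tau^2 .
\]
\item[(b)] Use cross-fitting satisfying Condition 4 of Section~\ref{sec:reg}. Suppose that, for all $a$ and $k$,
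\begin{equation}\label{eq:rate}
\|\widehat h_k-h^*\|=o_p(1),\qquad
\|\widehat\kappa_{a,k}-\kappa_a^*\|\,\|\widehat r_{a,k}-r_a^*\|=o_p(m^{-1/2}).
\end{equation}
Then, with $\sigma^2$ the efficiency bound of Theorem~\ref{thm:eif},
\[
m^{1/2}(\widehat\Delta-\Delta)=m^{1/2}\Pm\varphi+o_p(1)\dto\mathcal N(0,\sigma^2),\qquad m\widehat V^{\rm ML}\pto\sigma^2 .
\]
Moreover, $m\widehat V(0)\pto{\rm var}\{w\dot f^\top D(h^*)\}/\{E(w)\}^2$.
\end{enumerate}
Hence $\widehat V^{-1/2}(\widehat\Delta-\Delta)\dto\mathcal N(0,1)$, with $\widehat V=\widehat V^{\rm PM}$ in (a) and $\widehat V=\widehat V^{\rm ML}$ in (b), whenever the limiting variance is positive.
\end{theorem}

Part (a) contains triple robustness. If two of the three working models are correct, then either $\kappa_a$ is correct, or both $\eta_a$ and $\zeta_a$ are and \eqref{eq:center} applies. In part (b), the rate $\|\widehat h_k-h^*\|=o_p(m^{-1/4})$ assumed by WPSL implies \eqref{eq:rate}.

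\begin{remark}
Theorem~\ref{thm:main} makes explicit the factor $m$ on the variance estimators and the finite, positive limiting variance, which Theorem~4 of WPSL leaves implicit. Its conclusions differ in substance in only two ways: it specifies the model in which $\sigma^2$ is the bound, and it replaces $\widehat V(0)$ by $\widehat V(\widehat\mu)$.
\end{remark}

\section{Two counterexamples}\label{sec:ex}

Both examples have $\pi=1/2$, $f(x,y)=x-y$, no covariates and $Y_j(0)=0$. All variables are bounded and Assumptions~\ref{a1}--\ref{a3} hold. The conclusions apply to any nuisance estimates allowed in Theorem~\ref{thm:main}(b), including $\widehat h_k=h^*$.

\subsection{Efficiency in the causal model}\label{sec:eff}

Let $N=2$, so the two estimands coincide. Let $Y_1(1)$ and $Y_2(1)$ be independent fair signs. Independently, let $M(1)=M(0)$ be uniform on $\{1,2\}$, and enroll a uniform subset of that size. Then $\varphi=2A\Yo$ and $\sigma^2=2E(1/M)=3/2$.

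Under any $Q\in\cM_0$ with $Q\ll P$, the variable $Z$ is constant and $\mu_0(Q)=0$. Lemma~\ref{lem:design} gives $E_Q(\Yo\mid A=1,M)=\mu_1(Q)$, so
\[
\Delta(Q)=E_Q(AM\Yo)/E_Q(AM).
\]
At $P$ the numerator is $0$ and the denominator is $3/4$. Thus $\frac43AM\Yo$ is a gradient in $\cM_0$, with variance $\frac{16}{9}E(AM)=4/3<3/2$. It is the influence function of the pooled mean of all treated participants. Hence $\sigma^2$ is not the bound in $\cM_0$. The causal model implies that $E(\Yo\mid A,T)$ does not depend on $M$, and the pooled mean uses this to give larger samples more weight.

\subsection{Variance estimation for the individual-average effect}

Let $M=N$ be uniform on $\{1,2\}$, and let $Y_j(1)=(6+\varepsilon)/N$, where $\varepsilon$ is an independent fair sign shared by the cluster. With $w=N$, we have $\mu_1=4$, $ND_1(h^*)=6+2A\varepsilon$ and $D_0(h^*)=0$. By Theorem~\ref{thm:main}(b),
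\[
\sigma^2=\frac{E\{(6-4N+2A\varepsilon)^2\}}{9/4}=\frac83,\qquad
m\widehat V(0)\pto\frac{{\rm var}(6+2A\varepsilon)}{9/4}=\frac89 .
\]
Therefore $\widehat V(0)^{-1/2}(\widehat\Delta-\Delta)\dto\mathcal N(0,3)$, and the nominal 95\% interval has limiting coverage of about 74\%.

\section{Concluding remarks}\label{sec:end}

The design enters the asymptotic theory only through identification and the conditional moment relations \eqref{eq:center} and \eqref{eq:model}. The point estimators of WPSL need no change, and the repair of the variance estimator is a single subtraction. We have not determined the efficiency bound in $\cM_0$ under general subsampling. Nor have we revisited the results of WPSL on generalized estimating equations, mixed models or restricted randomization, which are separate from their Theorem~4.

\appendix
\section*{Supplementary material}

\section{Regularity conditions for Theorem~\ref{thm:main}}\label{sec:reg}

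\begin{enumerate}
\item The parameter $\theta$ lies in a compact Euclidean set $\Theta$. The root $\underline\theta$ of $E\psi(\theta)$ is unique and interior, and $E\partial_\theta\psi(\underline\theta)$ is nonsingular.
\item The functions $\psi(\theta)$ and $h(\theta)$ are continuously differentiable in $\theta$. A square-integrable function of $O$ dominates them on $\Theta$ and dominates their first derivatives near $\underline\theta$.
\item $D\{h(\underline\theta)\}$ is square-integrable.
\item The functions $\widehat\kappa_{a,k}$ and $E\{(\eta_a^*)^2\mid T\}$ are bounded by a constant.
\end{enumerate}
Conditions 1 and 2 are conditions 1--5 of WPSL with the second derivatives and Donsker requirements removed. Condition 3 is presupposed by their asymptotic variance formula. It follows from Condition 2 whenever the working probability $\kappa_a$ lies in $[0,1]$. Condition 4 is their condition 6.

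\section{Proofs}

\subsection{Lemmas}

\begin{lemma}\label{lem:design}
Under Assumptions~\ref{a1}--\ref{a3}, $P\in\cM$, $\mu_a(P)=\mu_a$, and
\[
E(\Yo\mid A=a,T)=E\{\overline Y(a)\mid Z\}=\zeta_a^*.
\]
Moreover, \eqref{eq:center} holds where $\kappa_a^*>0$.
\end{lemma}

\begin{proof}
Assumption~\ref{a2} gives the first equation in \eqref{eq:model}. Now condition on $A=a$ and $T$. By Assumptions~\ref{a2} and~\ref{a3}, $(X,Y)$ then has the law of $\{X,Y(a)\}$ given $Z$, and $S$ independently selects a uniform subset of size $M$. The resulting law of $X^o$ does not involve $a$, which is the second equation in \eqref{eq:model}.

Each individual is selected with probability $M/N$, so $E(\Yo\mid A=a,T)=E\{\overline Y(a)\mid Z\}$. This does not involve $M$, so it equals $\zeta_a^*$. It follows that $E(wI_a\Yo)=\pi_aE\{w\overline Y(a)\}$, that is, $\mu_a(P)=\mu_a$. Finally,
\[
\kappa_a^*E(\eta_a^*\mid T)=E(I_a\eta_a^*\mid T)=E(I_a\Yo\mid T)=\kappa_a^*\zeta_a^* .\qedhere
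\]
\end{proof}

\begin{lemma}\label{lem:key}
If $Q\in\cM$ and $\zeta_a$, $r_a$ and $\kappa_ar_a$ are $Q$-integrable, then
\begin{equation}\label{eq:key}
E_Q[w\{D_a(h)-\mu_a(Q)\}]=\pi_a^{-1}E_Q\{w(\kappa_a-\kappa_a^Q)r_a\}.
\end{equation}
\end{lemma}

\begin{proof}
Multiply \eqref{eq:D} by $w$ and take expectations. The first term gives $\pi_aE_Q(w)\mu_a(Q)$. By \eqref{eq:model}, the second has mean zero given $Z$, and conditioning the third on $U$ replaces $I_a$ by $\kappa_a^Q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:eif}}

\emph{The function $\varphi$ is a gradient.} It is square-integrable by \eqref{eq:D} and has mean zero by \eqref{eq:key}. Take a path in $\cM$ with densities $q_t$ and score $s$, and write $\kappa_a^t\in[0,1]$ for $\kappa_a^{P_t}$. Since $\kappa_a^tE(q_t\mid T)=E(q_tI_a\mid T)$ and $q_t\to1$ in $L_2(P)$, we have $\kappa_a^t\to\kappa_a^*$ in probability.

Apply \eqref{eq:key} with $Q=P_t$ and $h=h^*$. By \eqref{eq:center}, its right side is
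\[
\pi_a^{-1}E\{(q_t-1)\,w(\kappa_a^*-\kappa_a^t)r_a^*\}.
\]
This is $o(t)$ by the Cauchy--Schwarz inequality, because $\|q_t-1\|=O(t)$ and $\|(\kappa_a^*-\kappa_a^t)r_a^*\|\to0$ by dominated convergence. Hence
\[
E(q_tw)\{\mu_a(P_t)-\mu_a\}=E[q_tw\{D_a(h^*)-\mu_a\}]+o(t)=tE[sw\{D_a(h^*)-\mu_a\}]+o(t).
\]
The chain rule shows that $\varphi$ is a gradient in $\cM$, and therefore in $\cM_0$.

\emph{The function $\varphi$ is a limit of scores.} The decomposition
\[
D_a(h^*)-\mu_a=(\zeta_a^*-\mu_a)+\kappa_a^*r_a^*/\pi_a+I_a(\Yo-\eta_a^*)/\pi_a
\]
gives $\varphi=\varphi_1(Z)+\varphi_2(U)+\varphi_3(O)$ with
\[
E(\varphi_1)=E(\varphi_2\mid T)=E(\varphi_3\mid A,U)=0.
\]
Truncate each $\varphi_j$ and subtract the corresponding mean or conditional mean. This gives bounded functions $s_j$ with the same properties, arbitrarily close to $\varphi_j$ in $L_2(P)$. In \eqref{eq:factor}, multiply $P^Z$, $P^{X^o\mid T}$ and $P^{Y^o\mid A,U}$ by $1+ts_1$, $1+ts_2$ and $1+ts_3$. For small $t$ each factor remains a probability kernel, so we have a path in $\cM$ with score $s_1+s_2+s_3$. For any gradient $g$, the difference $g-\varphi$ is orthogonal to these scores and hence to $\varphi$. Thus $\|g\|\ge\|\varphi\|$.

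If $M=N$, these paths lie in $\cM_0$, and the same conclusion follows there. Indeed, $T$ is then a function of $Z$, so \eqref{eq:model} makes $A$ independent of $U$. To realize $P_t$, draw $U$, draw each $Y(a)$ from $P_t^{Y^o\mid A=a,U}$, enroll everyone, and draw $A$ independently. Second moments are finite because $dP_t/dP$ is bounded. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Part (a).} We use the uniform law of large numbers \citep[Example~19.8]{vdV}: if $g(O,b)$ is continuous in $b$ on a compact Euclidean set and dominated by an integrable function of $O$, then $\sup_b|\Pm g(b)-Eg(b)|\pto0$. The limit $Eg(b)$ is continuous by dominated convergence.

Under either hypothesis, the right side of \eqref{eq:key} vanishes at $Q=P$ and $h=h(\underline\theta)$, by conditioning on $T$. Thus $E\Psi(\underline\beta)=0$ at $\underline\beta=(\mu,\underline\theta)$. The rest is a Taylor expansion.

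The uniform law for $\psi$ and the uniqueness of the root in the compact set $\Theta$ give $\widehat\theta\pto\underline\theta$. Since \eqref{eq:D} is quadratic in $h$, Condition 2 provides an integrable envelope for $wD\{h(\theta)\}$, and the uniform law gives $\widehat\mu\pto\mu$. For the same reason, $\partial_\beta\Psi$ has an integrable envelope $G$ on a closed ball around $\underline\beta$. When $\widehat\beta$ is in this ball,
\[
0=\Pm\Psi(\underline\beta)+\overline J(\widehat\beta-\underline\beta),\qquad
\overline J=\int_0^1\Pm\partial_\beta\Psi\{\underline\beta+t(\widehat\beta-\underline\beta)\}\,dt .
\]
By the uniform law, $\overline J$ and $\widehat J$ tend in probability to $J=E\partial_\beta\Psi(\underline\beta)$. This matrix is block triangular with invertible diagonal blocks $-E(w)\,{\rm Id}_2$ and $E\partial_\theta\psi(\underline\theta)$. The central limit theorem gives
\[
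m^{1/2}(\widehat\beta-\underline\beta)\dto\mathcal N(0,J^{-1}\Omega J^{-\top}),\qquad
\Omega=E\{\Psi(\underline\beta)\Psi(\underline\beta)^\top\}.
\]

Integrability gives $m\,pr(G>\epsilon m)\to0$ for each $\epsilon>0$, so $\max_iG_i=o_p(m)$. Therefore
\[
\Pm|\Psi(\widehat\beta)-\Psi(\underline\beta)|^2\le|\widehat\beta-\underline\beta|^2\,(\max_iG_i)\,\Pm G=o_p(1),
\]
and $\widehat\Omega\pto\Omega$ by the Cauchy--Schwarz inequality and the law of large numbers. The delta method proves (a), with $\tau^2=d^\top J^{-1}\Omega J^{-\top}d$ and $d$ equal to $\dot f$ padded with zeros.

\medskip
\emph{Part (b).} Put $\delta(h)=w\{D(h)-D(h^*)\}$ for a fixed square-integrable $h$ whose $\kappa_a$ obey the bound in Condition 4. By \eqref{eq:key} and \eqref{eq:center},
\begin{equation}\label{eq:bias}
E\delta_a(h)=\pi_a^{-1}E\{w(\kappa_a-\kappa_a^*)(r_a-r_a^*)\}.
\end{equation}
By \eqref{eq:D},
\[
\pi_a\delta_a(h)=w\{(\kappa_a-\kappa_a^*)r_a^*-(I_a-\kappa_a)(r_a-r_a^*)-(I_a-\pi_a)(\zeta_a-\zeta_a^*)\}.
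\]
Here $w$, $\kappa_a$ and $E\{(r_a^*)^2\mid T\}={\rm var}(\eta_a^*\mid T)$ are bounded. Hence, for a constant $L$,
\begin{equation}\label{eq:lip}
\|\delta(h)\|\le L\|h-h^*\|.
\end{equation}

For $i\in F_k$, let $\widehat\delta_i$ be the value of $\delta(\widehat h_k)$ at $O_i$. Let $E_k$ denote expectation given the folds and $\widehat h_k$. Under this conditioning the $\widehat\delta_i$, $i\in F_k$, are independent and identically distributed. By \eqref{eq:rate}, \eqref{eq:bias} and \eqref{eq:lip}, their mean $b_k$ is $o_p(m^{-1/2})$ and their second moment $v_k$ is $o_p(1)$. Thus
\[
E_k\Big|m^{-1/2}\sum_{i\in F_k}\widehat\delta_i\Big|^2\le v_k+m|b_k|^2=o_p(1),\qquad
E_k\Big(m^{-1}\sum_{i\in F_k}|\widehat\delta_i|^2\Big)\le v_k=o_p(1).
\]
Applying Markov's inequality conditionally and summing over the $K$ folds, we obtain
\begin{equation}\label{eq:small}
m^{1/2}\Pm\widehat\delta=o_p(1),\qquad \Pm|\widehat\delta|^2=o_p(1).
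\end{equation}
Now $(\Pm w)(\widehat\mu-\mu)=\Pm[w\{D(h^*)-\mu\}]+\Pm\widehat\delta$. The first relation in \eqref{eq:small}, the central limit theorem and the delta method give the stated expansion and limit for $\widehat\Delta$.

For the variance, let $\widehat c\pto c$ and put $\xi=w\{D(h^*)-c\}$. Then
\[
w_i(\widehat D_i-\widehat c)-\xi_i=\widehat\delta_i-w_i(\widehat c-c),
\]
whose empirical mean square is $o_p(1)$ by \eqref{eq:small}. By the Cauchy--Schwarz inequality and the law of large numbers, the empirical covariance matrix of the $w_i(\widehat D_i-\widehat c)$ in each fold tends in probability to ${\rm var}(\xi)$. Consequently,
\[
m\widehat V(\widehat c)\pto{\rm var}[w\dot f^\top\{D(h^*)-c\}]/\{E(w)\}^2 .
\]
Taking $\widehat c=\widehat\mu$ and $\widehat c=0$ proves the two variance limits. Slutsky's lemma gives the studentized statements in both parts. \qed

\end{document}
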